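# Exact Mixing Thresholds for the Linear Direct Method with Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation with the linear direct method when the model is misspecified and the data are dependent and nonstationary. The error is known to be a doubly robust bias plus a fluctuation of order $n^{-1/2}$, with a remainder bound of order $n^{-3/4}$, if the $\varphi$-mixing coefficients have summable square roots. We ask how much mixing is actually needed. For bounded rewards and features and an invertible projected Bellman equation, we find two exact thresholds, both in the worst case over data with mixing rate $G$. The fluctuation is of order $n^{-1/2}$ if and only if $\sum_k G(2^k)/\sqrt k<\infty$. It obeys a Bernstein bound with its exact variance and a remainder of order $1/n$ if and only if $\sum_h G(h)/\sqrt h<\infty$. For $G(h)=h^{-a}$ with $a<1/2$, the optimal remainder, as a function of $u=\ln(4/\delta)/n$ at confidence $1-\delta$, has order $u^{1/2+a}$. The upper bounds follow from a new concentration inequality for arbitrary sums of bounded $\varphi$-mixing variables.

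## 1 Introduction

Offline policy evaluation (OPE) estimates the value of a policy from logged transitions. The logs are rarely independent, and they need not be Markov or stationary, because the logging agent may react to a long history. Under a correct model, the temporal-difference errors of sequentially collected data are martingale differences, and this dependence is largely harmless. Under misspecification, the Bellman residual is averaged along the log, and the dependence enters the error directly.

Miyaguchi (2021) analyzed this situation for the linear direct method (DM). He identified its asymptotic bias exactly and bounded the fluctuation around it by a term of order $n^{-1/2}$ and a remainder of order $n^{-3/4}$. His assumption is $\sum_h\sqrt{g(h)}<\infty$, where $g(h)$ is the $\varphi$-mixing coefficient at lag $h$. For $g(h)=h^{-a}$, this means $a>2$.

We ask which mixing rates such an error characterization really needs, and whether the $n^{-3/4}$ term is real. The table summarizes the answers for bounded rewards and features, with the dimension and the conditioning of the projected Bellman equation held fixed. Here $1-\delta$ is the confidence level, $u=\ln(4/\delta)/n$ is small, and $v_n/n$ is the exact variance of the linearized estimator.

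| Mixing rate | Worst-case bound on the fluctuation |
|---|---|
| $(\ln h)^{-b}$, $0<b\le 1/2$ | not $O(n^{-1/2})$ |
| $(\ln h)^{-b}$, $b>1/2$ | $O(\sqrt u)$ |
| $h^{-a}$, $0<a<1/2$ | $\sqrt{2v_nu}+\Theta(u^{1/2+a})$ |
| $h^{-1/2}$ | $\sqrt{2v_nu}+\Theta(u\ln(1/u))$ |
| $h^{-a}$, $a>1/2$ | $\sqrt{2v_nu}+O(u)$ |

In particular, the $n^{-3/4}$ term can be removed under the original assumption. It is the correct remainder for the much slower rate $h^{-1/4}$.

Section 2 introduces the setting, Section 3 states the results, and Section 4 discusses related work. All proofs are in the appendix.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. A constant $C_G$ may depend on $G$.

### 2.1 Problem Setting

Consider a Markov decision process (MDP) with standard Borel state and action spaces, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. A target policy $\pi$ has value $J(\pi)$, initial state-action law $p_0^\pi$ and normalized discounted occupancy $\nu$.

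The data are $\Xi_i=(S_i,A_i,R_i,S_i')$, $1\le i\le n$. Given $(S_i,A_i)$, the pair $(R_i,S_i')$ follows the law of the MDP. The joint law is otherwise arbitrary. Let $\mu$ be the average of the laws of $(S_i,A_i)$, and write $\langle f\rangle_\mu=\int f\,d\mu$.

**Definition 1 (Mixing coefficients and rates).** For $1\le h<n$, let
$$g(h):=\sup|\mathbb P(E'\mid E)-\mathbb P(E')|,$$
where the supremum is over $i$, non-null $E\in\sigma(\Xi_{\le i})$ and $E'\in\sigma(\Xi_{\ge i+h})$. Set $g(h)=0$ for $h\ge n$. A *rate* is a nonincreasing function $G:\mathbb N\to(0,1]$ tending to zero. The data are *$G$-mixing* if $g\le G$.

### 2.2 Linear Direct Method

Let $\phi$ be an $\mathbb R^K$-valued feature map. Put $\phi_i=\phi(S_i,A_i)$, $\psi_i=\mathbb E_{a\sim\pi(\cdot|S_i')}\phi(S_i',a)$ and $x_0=\langle\phi\rangle_{p_0^\pi}$. Define
$$\hat\Gamma=\frac1n\sum_i\phi_i(\phi_i-\gamma\psi_i)^\top,\qquad \hat y=\frac1n\sum_iR_i\phi_i .$$
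When $\hat\Gamma$ is invertible, as it is on the events considered below, the linear DM returns $\hat J(\pi)=x_0^\top\hat\Gamma^{-1}\hat y$.

**Assumption 1.** We have $\|\phi\|_2\le1$ everywhere, and $\Gamma:=\mathbb E\hat\Gamma$ is invertible.

Let $\theta^\sharp=\Gamma^{-1}\mathbb E\hat y$, $\bar V=1+2\|\theta^\sharp\|_2$ and $\kappa=\|\Gamma^{-1}\|_2\ge1/2$. Our object is the fluctuation
$$\Delta_n:=\hat J(\pi)-x_0^\top\theta^\sharp .$$
When $\nu$ has a density in $L^2(\mu)$, Miyaguchi (2021, Proposition 14 and Lemma 15) shows that
$$\hat J(\pi)-J(\pi)=-\frac{\langle \mathcal R_B\mathcal R_\chi\rangle_\mu}{1-\gamma}+\Delta_n .$$
Here $\mathcal R_B$ is the Bellman residual of $\theta^{\sharp\top}\phi$, and $\mathcal R_\chi$ is the residual of $\nu/\mu$ after projection on the features. Thus each upper bound on $\Delta_n$ gives an error characterization for OPE.

Finally, let
$$\hat z=\hat y-\hat\Gamma\theta^\sharp,\qquad v_n=n\,\mathbb V[x_0^\top\Gamma^{-1}\hat z].$$
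For $0<\delta<1$, write $u=\ln(4/\delta)/n$ and $L=K+\ln(4/\delta)$.

All our lower bounds use one instance.

**Example 1.** There is one state, the actions are $\pm1$, the reward is $(1+a)/2$, and $\gamma=1/2$. The target policy is uniform and $\phi\equiv1$. Any sequence $(A_i)$ of marginally uniform signs is the trajectory of a history-dependent behavior policy. For such data,
$$\kappa=2,\qquad \bar V=3,\qquad \hat J(\pi)-J(\pi)=\Delta_n=\frac1n\sum_iA_i,\qquad v_n=n\mathbb V[\Delta_n].$$

## 3 Main Results

### 3.1 Threshold for the Root-$n$ Rate

**Theorem 1.** *Let $G$ be a rate.*

*(a) Suppose $\sum_{k\ge1}G(2^k)/\sqrt k<\infty$. Under Assumption 1, if the data are $G$-mixing and $n\ge C_G\kappa^2L$, then with probability at least $1-\delta$,*
$$|\Delta_n|\le C_G\bar V\kappa\sqrt{L/n}.$$

*(b) If the series diverges, Example 1 has a $G$-mixing trajectory such that $v_n\to\infty$ and $\mathbb P(|\Delta_n|\ge\frac12\sqrt{v_n/n})\ge c$ for all $n$.*

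This threshold is caused by misspecification. Suppose that $\mathcal R_B=0$ and that $(R_i,S_i')$ is independent of the earlier data given $(S_i,A_i)$. Then $\hat z$ is an average of martingale differences. Moreover, for fixed $K$, every rate gives $\hat\Gamma-\Gamma\to0$ in probability. Hence $\Delta_n=x_0^\top\hat\Gamma^{-1}\hat z=O_{\mathbb P}(n^{-1/2})$ whenever $\kappa$ and $\bar V$ stay bounded.

### 3.2 Threshold for the Second-Order Term

**Theorem 2.** *Let $G$ be a rate. In (a) and (b), suppose that Assumption 1 holds, the data are $G$-mixing and $n\ge C_G\kappa^2L$.*

*(a) If $\sum_hG(h)/\sqrt h<\infty$, then with probability at least $1-\delta$,*
$$|\Delta_n|\le\sqrt{2v_nu}+C_G\bar V\kappa^2L/n.\tag{1}$$

*(b) If $G(h)=h^{-a}$ with $0<a\le1/2$, then (1) holds with the additional term $C_G\bar V\kappa\,uH_a(u)$. Here $H_a(u)=u^{a-1/2}$ for $a<1/2$, and $H_{1/2}(u)=\ln(e/u)$.*

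*(c) If $\sum_hG(h)/\sqrt h=\infty$, then Example 1 has a $G$-mixing trajectory with the following property. There is a function $H$, with $H(u)\to\infty$ as $u\to0$, such that for every sufficiently small fixed $u>0$,*
$$\mathbb P\big(\Delta_n\ge\sqrt{2v_nu}+uH(u)\big)>4e^{-nu}$$
*whenever $n$ is a sufficiently large power of 3. In particular, no constant $C_G$ makes (1) true. For the rates in (b), $H$ is at least a positive multiple of $H_a$.*

### 3.3 General Error Bound

Both upper bounds are special cases of one estimate. Let $\eta\in(0,1/16]$ be the universal constant fixed in Lemma 10.

**Definition 2 (Admissible lag and remainder).** An integer $1\le\tau\le n$ is *admissible* if
$$\sum_{k\ge0}\frac{g(2^k\tau)}{\sqrt{k+1}}\le\eta .$$
For such $\tau$ and $t>0$, define
$$\Omega(t):=t+\sqrt t\sum_{k\ge0}g(2^k\tau)\,\omega(2^kt),\qquad
\omega(y):=\begin{cases}\sqrt y,&y\le1,\\(1+\ln y)^{-1/2},&y>1.\end{cases}$$

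The lag $\tau=n$ is always admissible, so the next result needs no mixing assumption.

**Theorem 3.** *Under Assumption 1, let $\tau$ be admissible and $n\ge C\kappa^2\tau L$. Then $v_n\le C\bar V^2\kappa^2\tau$ and, with probability at least $1-\delta$,*
$$|\Delta_n|\le\sqrt{2v_nu}+C\bar V\kappa\,\Omega(\tau u)+C\bar V\kappa^2\tau L/n .$$

Under the original mixing assumption, the dimension enters only logarithmically.

**Corollary 4.** *Suppose that Assumption 1 holds, $1+2\sum_h\sqrt{g(h)}\le G^*$ and $n\ge C\kappa^2G^*\ln(4K/\delta)$. With probability at least $1-\delta$,*
$$|\Delta_n|\le\sqrt{2v_nu}+\frac{C\bar V\kappa^2G^*\ln(4K/\delta)}{n}.$$

Compared with Theorem 13 of Miyaguchi (2021), the exact variance replaces an upper bound, and the $n^{-3/4}$ term disappears. The factor $G^{*2}$ becomes $G^*$ in both the remainder and the sample size requirement.

### 3.4 Concentration Inequality

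The main tool applies to any sequence $\Xi_1,\dots,\Xi_n$.

**Theorem 5.** *Let $Y=\sum_if_i(\Xi_i)$ with real $|f_i|\le M$. Let $\tau$ be admissible and $b=\tau M$. Then $\mathbb V[Y]\le C\tau M^2n$, and for $0<b|\lambda|\le c$,*
$$\Big|\ln\mathbb Ee^{\lambda(Y-\mathbb EY)}-\frac{\lambda^2}2\mathbb V[Y]\Big|\le C(\mathbb V[Y]+b^2)\frac{|\lambda|}b\,\Omega(b^2\lambda^2).\tag{2}$$
*For $x\ge\ln2$, each of the following holds with probability at least $1-2e^{-x}$:*
$$|Y-\mathbb EY|\le\sqrt{2\mathbb V[Y]x}+CMn\,\Omega(\tau x/n),\tag{3}$$
$$|Y-\mathbb EY|\le CM\sqrt{\tau nx}.\tag{4}$$

*Proof.* (Sketch) Mixing controls conditional characteristic functions directly. Complex interpolation transfers this control to moment generating functions, and a self-bounding argument removes the usual loss in the exponent. We then compare dyadic scales. Scales below $\lambda^{-2}$ contribute cubic errors, which produce the series in Theorem 2. Larger scales contribute covariances, whose *squares* sum to at most the square of one smoothed mixing coefficient. This produces the series in Theorem 1. The full proof is in Sections B and C. ∎

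Since Example 1 is a sample mean, the two thresholds are also exact for bounded $\varphi$-mixing sums in general. The first characterizes Hoeffding's inequality up to a constant. The second characterizes Bernstein's inequality with leading term $\sqrt{2\mathbb V[Y]x}$.

## 4 Related Work

**Linear OPE.** Duan et al. (2020), Perdomo et al. (2022) and Amortila et al. (2026) study linear OPE under completeness or realizability. Amortila et al. (2023) determine optimal approximation factors under misspecification. These works concern approximation and coverage rather than slow mixing. Our setting and the linearization in Section A are those of Miyaguchi (2021). His $n^{-3/4}$ term arises from applying Azuma's inequality to a predictable variation.

**Concentration under mixing.** The classical condition for linear growth of the variance is summability of the maximal correlations at dyadic lags (Ibragimov, 1975). In terms of $g$, it follows from $\sum_k\sqrt{g(2^k)}<\infty$, which requires $b>2$ for the rate $(\ln h)^{-b}$. For bounded summands, our exact condition is $b>1/2$.

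Rio (2000) proves Hoeffding's inequality under $\sum g(h)<\infty$. Samson (2000) proves Bernstein's inequality, up to constant factors, under $\sum\sqrt{g(h)}<\infty$. For stationary sequences, Wintenberger (2010) obtains a Bernstein bound with leading constant $5.8$ when $hg(h)\to0$.

Also for stationary sequences, $\sum g(h)/\sqrt h<\infty$ suffices for Hoeffding's inequality (Peligrad et al., 2007) and for moderate deviations (Dedecker et al., 2009). We show that this series is the exact condition for a stronger, nonasymptotic conclusion, without stationarity. Several of these results use coefficients weaker than $g$, and in that respect they are not subsumed by ours.

**Techniques.** Lemma 11 is a standard stopping argument for $\varphi$-mixing sums; compare Peligrad (1985). Blocks of comparable variance are used by Hafouta (2021). Interpolation between characteristic functions and exponential moments also appears in Jirak (2026). The last step of Lemma 8 is the Copson–Stechkin inequality.

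Our first counterexample draws on the majority rules of Bramson and Kalikow (1993) and the square-summability idea of Johansson and Öberg (2003). The second is in the spirit of the pairwise independent construction of Bradley (1989).

## 5 Conclusion

The misspecified linear DM keeps its root-$n$ fluctuation down to mixing rates near $(\ln h)^{-1/2}$, and its $1/n$ remainder down to rates near $h^{-1/2}$.

The results have three limitations. The universal constants are not optimized. The lower bounds concern the linear DM and use nonstationary logs. Finally, Theorem 2(c) uses exponentially small $\delta$, so it establishes optimality among bounds that hold across confidence levels, not at one fixed level.

## A Proofs of the Upper Bounds

We first record some properties of $\Omega$. Since $|d\ln\omega/d\ln y|\le1/2$, we have
$$\omega(y)\le\omega(y')\max(y/y',y'/y)^{1/2}.\tag{5}$$
Hence $\Omega(t)$ is nondecreasing and $\Omega(t)/t$ is nonincreasing. Moreover,
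$$\Omega(t)\le t\Big(1+\sum_k2^{k/2}g(2^k\tau)\Big),\qquad \Omega(t)\le C\sqrt t\quad(t\le1).\tag{6}$$
The first bound uses $\omega(y)\le\sqrt y$. For the second, the terms with $2^kt\le1$ are bounded by a geometric series. The $j$-th remaining term, counting from zero, is at most $Cg(2^j\tau)/\sqrt{j+1}$.

### A.1 Theorem 3

*Proof.* The vector $\hat z$ has mean zero and is an average of terms of norm at most $\bar V$. Apply Theorem 5 to $Z:=x_0^\top\Gamma^{-1}\hat z$. This bounds $v_n$ and gives, with probability at least $1-\delta/2$,
$$|Z|\le\sqrt{2v_nu}+C\bar V\kappa\,\Omega(\tau u).$$

Take a $1/4$-net of the unit sphere with at most $9^K$ points. Apply (4) to $w^\top\hat z$ and $w^\top(\hat\Gamma-\Gamma)w'$ for all $w,w'$ in the net. With probability at least $1-\delta/2$,
$$\|\hat z\|_2\le C\bar V\sqrt{\tau L/n},\qquad\|\hat\Gamma-\Gamma\|_2\le C\sqrt{\tau L/n}\le\frac1{2\kappa}.\tag{7}$$
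On this event $\|\hat\Gamma^{-1}\|_2\le2\kappa$. The result follows from
$$\Delta_n=Z-x_0^\top\Gamma^{-1}(\hat\Gamma-\Gamma)\hat\Gamma^{-1}\hat z.\qquad∎$$

### A.2 Theorems 1(a), 2(a) and 2(b)

*Proof.* In all three cases $\sum_kG(2^k)/\sqrt k<\infty$. By dominated convergence, some $\tau$ depending only on $G$ is admissible whenever $n\ge\tau$. Theorems 1(a) and 2(a) now follow from Theorem 3 and (6).

For Theorem 2(b), use $\Omega(\tau u)\le\tau\Omega(u)$ and
$$\Omega(u)\le u+\sqrt u\sum_k2^{-ak}\min(1,\sqrt{2^ku})\le C_GuH_a(u).\qquad∎$$

### A.3 Corollary 4

*Proof.* Monotonicity gives $g(h)\le(G^*/2h)^2$. For $\tau=\lceil G^*/\sqrt\eta\rceil$, we therefore have $g(j\tau)\le\eta/(4j^2)$. Thus $\tau$ is admissible and $\Omega(t)\le Ct$.

Reveal the data in consecutive groups of size $\tau$. By (8) below and $\sum_jg(j\tau)\le C$, the Doob martingales of $n\hat\Gamma$ and $n\hat z$ have increments of norm at most $C\tau$ and $C\bar V\tau$.

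A $K\times K'$ matrix martingale with $N$ increments of norm at most $B$ deviates by $t$ with probability at most $(K+K')e^{-t^2/(8NB^2)}$ (Tropp, 2012, Theorem 7.1 and Remark 7.3). Hence (7) holds with $\ln(4K/\delta)$ in place of $L$. Conclude as in Section A.1. ∎

## B Proof of Theorem 5

### B.1 Normalization and Decoupling

We first treat a normalized sequence. Let $X_i$ be a centered real function of $\Xi_i$ with $|X_i|\le1$. Suppose that
$$g(2^k)\le g_k,\qquad 1=g_0\ge g_1\ge\cdots,\qquad\sum_{k\ge1}g_k/\sqrt k\le\eta .$$
For $i>n$, let $\Xi_i$ be constant and $X_i=0$. Until Lemma 10, constants do not depend on $\eta\le1/16$.

From now on, $I$ and $J$ denote intervals of integers. We write $X_J=\sum_{i\in J}X_i$ and $V=\mathbb V[X_{[1,n]}]$. Let $\mathbb E_s$ be the expectation under a regular conditional law given $\Xi_{\le s}$, with $\mathbb E_0=\mathbb E$. Conditional bounds hold almost surely, and they extend over continuous parameters by passing to a countable dense set.

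Let $W$ be a bounded function of $\Xi_{\ge s+h}$ and $U$ a bounded function of $\Xi_{\le s}$. We use the standard inequalities
$$|\mathbb E_sW-\mathbb EW|\le2g(h)\|W\|_\infty,\qquad|\mathrm{Cov}(U,W)|\le2\sqrt{g(h)}\,\|U\|_2\|W\|_2.\tag{8}$$
The first also holds for complex $W$. For the second, see Bradley (2005, Eq. (1.13)).

Define the smoothed coefficients
$$\bar g_k:=\sum_{j=0}^k2^{-3(k-j)/4}g_j,\qquad\bar G_p:=\sum_{k\ge p}\frac{\bar g_k}{\sqrt{k-p+1}}.$$
They satisfy
$$g_k\vee2^{-k}\le\bar g_k,\qquad\bar g_k/4\le\bar g_j\le2^{3(k-j)/4}\bar g_k\quad(j\le k),\tag{9}$$
$$\sum_k\bar g_k^2\le C,\qquad\bar G_p\le C(2^{-3p/4}+\eta).\tag{10}$$
Property (9) follows from the definition and monotonicity. Monotonicity also gives $g_k\le\eta/\sqrt k$, so $\sum_{k\ge1}g_k^2\le\eta^2$. Young's convolution inequality then gives the first part of (10). For the second part, write $\bar g_k=2^{-3k/4}+\sum_{0\le i<k}2^{-3i/4}g_{k-i}$, and note that for each $i$,
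$$\sum_{k\ge p\vee(i+1)}\frac{g_{k-i}}{\sqrt{k-p+1}}\le\eta .$$

**Definition 3 (Clock).** A *clock* for $X$ is a measure $m$ on $\mathbb N$ such that $m(\{i\})\le1$ for all $i$ and $\|X_J\|_2^2\le1\vee m(J)$ for all finite intervals $J$.

Write $\Lambda_s^J(z)=\ln\mathbb E_se^{zX_J}$ and $\Lambda^J=\Lambda_0^J$. The following result is proved in Section C.

**Proposition 6 (Decoupling).** *There is a universal $c_0>0$ with the following property. Let $m$ be a clock, $k\ge0$ and $r_k=c_02^{-k/2}$. Let $I,J\subset(s,\infty)$ have mass at most $2^k$. On the complex disc $|z|\le r_k$, the principal logarithms below are analytic and bounded by $C$, and the following hold.*

*(i) If $I$ and $J$ are adjacent, then $|\Lambda_s^{I\cup J}-\Lambda_s^I-\Lambda_s^J|\le C\bar g_k$ and $|\mathrm{Cov}(X_I,X_J)|\le C2^k\bar g_k$.*

*(ii) If $\min J\ge s+2^{k-1}$, then $|\Lambda_s^J-\Lambda^J|\le C\bar g_k$ and $|\mathbb E_sX_J|\le C2^{k/2}\bar g_k$.*

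Part (ii) treats one scale. The next lemma shows that all the larger scales together obey the same bound.

**Lemma 7.** *Let $m$ be a clock and $\mathcal K$ a finite set of integers, all at least $q\ge0$. For $k\in\mathcal K$, let $J_k$ have mass $2^k$. Suppose that $\min J_k\ge t+2^{k-1}$, and that $\min J_k\ge\max J_j+2^{k-1}$ for $j<k$ in $\mathcal K$. Then*
$$\sum_{k\in\mathcal K}2^{-k}(\mathbb E_tX_{J_k})^2\le C\bar g_q^2 .$$

*Proof.* Let $\xi_k=2^{-k/2}X_{J_k}$, so that $\|\xi_k\|_2\le1$. Let $B$ be the maximum of 1 and the operator norm of the covariance matrix of $(\xi_k)$.

Fix $l\in\mathcal K$ and a real unit vector $(a_k)_{k\in\mathcal K,\,k\ge l}$. For $i\in J_k$ with $k\ge l$, set
$$X_i'=\frac{2^{(l-k)/2}a_k}{3\sqrt B}X_i,\qquad m'(\{i\})=2^{l-k}a_k^2\,m(\{i\}),$$
and set both to zero elsewhere.

An interval $J$ contains some of the $J_k$ and meets at most two others. The contained ones together contribute at most $\frac13\sqrt{m'(J)}$ to $\|X_J'\|_2$. Each of the other two contributes at most $\frac13\sqrt{1\vee m'(J)}$. Thus $m'$ is a clock for $X'$, of total mass $2^l$.

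Apply Proposition 6(ii) to $X'$ and take the supremum over $(a_k)$. This gives
$$\sum_{k\ge l}(\mathbb E_s\xi_k)^2\le CB\bar g_l^2\qquad(s\le\min J_l-2^{l-1}).\tag{11}$$
If $l$ is the successor of $j$ in $\mathcal K$, the choice $s=\max J_j$ yields
$$\sum_{k>j}\mathrm{Cov}(\xi_j,\xi_k)^2\le CB\bar g_l^2 .$$
By (10), the off-diagonal part of the covariance matrix has Frobenius norm at most $C\sqrt B$. Hence $B\le1+C\sqrt B$, and so $B\le C$. Now use (11) with $s=t$ and $l=\min\mathcal K$, together with (9). ∎

### B.2 Summation over Scales

Partition $[1,n]$ into $N$ consecutive blocks, and let each later index be its own block. The *block measure* gives mass 1 to the last index of every block.

Let $B_{k,j}$ be the union of the blocks numbered $(j-1)2^k+1,\dots,j2^k$. It has mass $2^k$ and at least $2^k$ indices. Put
$$X_{k,j}=X_{B_{k,j}},\qquad U_k=\sum_j\mathbb V[X_{k,j}].$$
At most $N2^{-k}$ indices $j\ge2$ have $X_{k,j}\not\equiv0$.

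**Lemma 8.** *If the block measure is a clock, then $|V-U_p|\le CN\bar G_p$ for all $p\ge0$.*

*Proof.* Let $V_k=\sum_{|i-j|\le2}\mathrm{Cov}(X_{k,i},X_{k,j})$, so that $V_k=V$ for large $k$. Applying Proposition 6(i) to $|i-j|=1$ and (ii) to $|i-j|=2$, we get $|V_p-U_p|\le CN\bar g_p$.

Next,
$$V_{k+1}-V_k=2\sum_j\mathrm{Cov}(X_{I_j},X_{k,j}),$$
where $I_j$ is the union of the $B_{k,i}$ with $i\le j-3$ and $\lceil i/2\rceil\ge\lceil j/2\rceil-2$. This is an interval of mass at most $3\cdot2^k$.

Let $t_1,\dots,t_N$ be the block endpoints. For $t_\ell\in B_{k,j-2}$, define
$$J_k(\ell)=B_{k,j},\qquad\vartheta_k(\ell)=2^{-k/2}\|\mathbb E_{t_\ell}X_{k,j}\|_2 .$$
Each of the $2^k$ endpoints in $B_{k,j-2}$ lies after $I_j$, and therefore satisfies $|\mathrm{Cov}(X_{I_j},X_{k,j})|\le\sqrt3\,2^k\vartheta_k(\ell)$. Averaging over these endpoints gives
$$|V_{k+1}-V_k|\le2\sqrt3\sum_{\ell\le N}\vartheta_k(\ell).$$

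Fix $\ell$. The blocks of $J_k(\ell)$ have numbers in $(\ell+2^k,\ell+3\cdot2^k)$. Hence Lemma 7 applies to each residue class of $k$ modulo 3, and
$$\Theta_q:=\Big(\sum_{k\ge q}\vartheta_k(\ell)^2\Big)^{1/2}\le C\bar g_q .$$
Apply Cauchy–Schwarz on the ranges $2^r\le k-p+1<2^{r+1}$. Since $\Theta_q$ is nonincreasing,
$$\sum_{k\ge p}\vartheta_k(\ell)\le\sum_{r\ge0}2^{r/2}\Theta_{p+2^r-1}\le C\sum_{k\ge p}\frac{\Theta_k}{\sqrt{k-p+1}}\le C\bar G_p .$$
Summing over $\ell$ completes the proof. ∎

**Lemma 9.** *Suppose the block measure is a clock. Let $\lambda$ be real with $0<|\lambda|\le c_0/2$, and let $p$ be the largest integer with $|\lambda|\le r_p/2$. Then*
$$\Big|\Lambda^{[1,n]}(\lambda)-\frac{\lambda^2}2U_p\Big|\le CN\lambda^2\sum_{k\le p}2^{(k-p)/2}\bar g_k .$$

*Proof.* For $j\ge2$, let $s=\min B_{p,j-1}-1$. The two parts of Proposition 6 give
$$\mathbb E_se^{\lambda(X_{p,j-1}+X_{p,j})}=\mathbb E_se^{\lambda X_{p,j-1}}\cdot\exp\big(\Lambda^{B_{p,j}}(\lambda)+O(\bar g_p)\big),$$
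with a deterministic bound on the error. Multiply by the positive variable $e^{\lambda X_{[1,s]}}$, take expectations, and iterate over $j$. We obtain
$$\Big|\Lambda^{[1,n]}(\lambda)-\sum_j\Lambda^{B_{p,j}}(\lambda)\Big|\le CN2^{-p}\bar g_p .$$

Now consider the Taylor remainders $\Lambda^J(\lambda)-\lambda^2\mathbb V[X_J]/2$. By Cauchy's estimates, the remainder of a single block is $O(|\lambda|^3)$. By Proposition 6(i) and Cauchy's estimates, merging two adjacent intervals of level $k<p$ changes the sum of the remainders by $O(\bar g_k|\lambda|^3/r_k^3)$. There are at most $N2^{-k}$ nontrivial merges at level $k$. Therefore
$$\Big|\sum_j\Lambda^{B_{p,j}}(\lambda)-\frac{\lambda^2}2U_p\Big|\le CN|\lambda|^3\Big(1+\sum_{k<p}2^{k/2}\bar g_k\Big).$$
The claim follows because $\lambda^2\asymp2^{-p}$ and $\bar g_0=1$. ∎

### B.3 Construction of the Clock

**Lemma 10.** *There are universal constants $\eta$ and $C_1\ge1$ with the following property. For every normalized sequence, there is a partition into $N\le C(V+1)$ blocks whose block measure is a clock for $X/C_1$. In particular, $V\le Cn$.*

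*Proof.* Let $D\ge5$ be chosen below. Scanning from the left, close a block as soon as its sum has $L^2$ norm at least $D$, or when $n$ is reached. Each block sum has norm at most $D+1$, and all but the last have norm at least $D$. The sum over any subinterval of a block has norm at most $2(D+1)$.

Let $A\ge1$ be the smallest number such that the sum over any $\ell$ consecutive blocks has variance at most $AD^2\ell$, for every $\ell$. With $m$ the block measure, every interval satisfies
$$\|X_J\|_2\le D\sqrt{Am(J)}+4(D+1)\le6D\sqrt A\sqrt{1\vee m(J)}.$$
Thus $m$ is a clock for $X/(6D\sqrt A)$.

Let $J$ be a union of $\ell$ consecutive blocks, and define $U_p(J)$ from the subsequence indexed by $J$. Lemma 8 and (10) give
$$|\mathbb V[X_J]-U_p(J)|\le CAD^2\ell\,(2^{-3p/4}+\eta).$$
For two distinct blocks, split off the first index of the later one and use (8) with $g(2)\le\eta$. The covariance of their sums is then at most $(D+1)(1+2\sqrt\eta(D+2))$ in absolute value. Hence
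$$|U_p(J)-U_0(J)|\le C2^pD^2\ell\,(D^{-1}+\sqrt\eta).$$
Choose $p$ large, then $D$ large, then $\eta$ small, all universal, so that
$$|\mathbb V[X_J]-U_0(J)|\le AD^2\ell/8 .$$
Since $U_0(J)\le\frac32D^2\ell$, the minimality of $A$ gives $A\le\frac32+A/8$, and so $A\le2$. Finally, $J=[1,n]$ gives $V\ge(N-1)D^2-ND^2/4$, which bounds $N$. ∎

### B.4 Completion of the Proof

Merge the original data into consecutive groups of size $\tau$, the last possibly shorter. Divide the centered group sums by $2b$. The resulting sequence is normalized, with $g_k=g(2^{k-1}\tau)$ for $k\ge1$. Lemma 10 gives $\mathbb V[Y]\le Cb^2\lceil n/\tau\rceil\le C\tau M^2n$.

In normalized units, Lemmas 8–10 and (5) give, for $|\lambda|\le c$,
$$\Big|\ln\mathbb Ee^{\lambda\sum_iX_i}-\frac{\lambda^2V}2\Big|\le C(V+1)\lambda^2\sum_k\bar g_k\,\omega(2^k\lambda^2).$$
By (5) again,
$$\sum_k\bar g_k\,\omega(2^kt)\le\sum_jg_j\,\omega(2^jt)\sum_{i\ge0}2^{-i/4}\le C\,\Omega(t)/\sqrt t .$$
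Undoing the normalization proves (2).

Let $V'=\mathbb V[Y]+b^2$, $t=2b^2x/V'$ and $\lambda=\min(\sqrt{2x/V'},c/b)$. By (2), the monotonicity of $\Omega$ and Markov's inequality, with probability at least $1-2e^{-x}$,
$$|Y-\mathbb EY|\le\frac x\lambda+\frac{\lambda V'}2+\frac{CV'}b\Omega(t)\le\sqrt{2\mathbb V[Y]x}+Cbx\,\frac{\Omega(t)}t .$$
Since $V'\le C\tau M^2n$, we have $t\ge c\tau x/n$. The monotonicity properties of $\Omega$ now give (3).

If $\tau x\le n$, then (4) follows from (3) and (6). Otherwise it follows from $|Y-\mathbb EY|\le2Mn$. ∎

## C Individual Decoupling Bounds

We keep the setting of Section B.1 and prove Proposition 6.

### C.1 Conditional Exponential Moments

The following lemma uses only $|X_i|\le1$ and $g(2)\le1/16$.

**Lemma 11.** *There is a universal $C_0$ with the following property. If $\sigma\ge1$, $J\subset(s,\infty)$ is finite, and $\|X_I\|_2\le\sigma$ for all intervals $I\subset J$, then $\mathbb E_s\exp(|X_J|/(C_0\sigma))\le2$.*

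*Proof.* Write $J=(t_0,t_1]$. For $t_0\le t\le t_1$, discard the first summand and use Chebyshev's inequality and the definition of $g(2)$. This gives
$$\mathbb P_t(|X_{(t,t_1]}|>5\sigma)\le\tfrac1{16}+g(2)\le\tfrac18 .$$
Let $T$ be the first time after $t$ at which $|X_{(t,T]}|>10\sigma$. Applying the display at $T$ and at $t$ yields $\frac78\mathbb P_t(T\le t_1)\le\frac18$.

Restart after each such crossing. A crossing moves the partial sum by at most $11\sigma$. Hence $\mathbb P_{t_0}(|X_J|>11\sigma j)\le7^{-j}$ for all integers $j\ge0$, which proves the claim. ∎

### C.2 Covariance of Adjacent Exponentials

Fix a clock $m$. A *form* is a finite formal sum $Z=\sum_Jc_JX_J$ with complex coefficients. Its size at level $k$ is
$$[Z]_k:=C_0\sum_J|c_J|\sqrt{m(J)\vee2^k}.$$
Its restriction $Z^I$ to an interval $I$ replaces each $J$ by $J\cap I$. For $j\le k$,
$$[Z^I]_j\le[Z]_k,\qquad\text{and}\qquad[Z^I]_j\le2^{(j-k)/2}[Z]_k\ \text{ if }|I|\le2^j.\tag{12}$$

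Let $D_k$ be the supremum of $\|(\mathbb E_s-\mathbb E)e^Z\|_\infty$ over all $s\ge0$ and all forms $Z$ supported in $[s+2^k,\infty)$ with $[Z]_k\le1/6$. Put
$$T_k:=2^{-k}+\sum_{j\le k}2^{j-k}D_j .$$

We need two perturbation bounds. Let $\rho\ge1$. If $Z,Z'$ are supported after $s$ and $[Z]_0+\rho[Z']_0\le1$, then Lemma 11 and convexity give $\mathbb E_se^{|Z|+\rho|Z'|}\le2$. Since $e^x-1\le(e^{\rho x}-1)/\rho$ for $x\ge0$, we get
$$\mathbb E_s|e^Z|\le2,\qquad\mathbb E_s|e^{Z+Z'}-e^Z|\le2/\rho.\tag{13}$$
If $Z,Z'$ are supported in $[s+2^j,\infty)$ and $[Z]_j+\rho[Z']_j\le1/6$, then
$$|(\mathbb E_s-\mathbb E)(e^{Z+Z'}-e^Z)|\le2D_j/\rho.\tag{14}$$
This is Schwarz's lemma for $\zeta\mapsto(\mathbb E_s-\mathbb E)(e^{Z+\zeta Z'}-e^Z)$ on $|\zeta|\le\rho$.

Write $\mathrm{Cov}_s(a,b)=\mathbb E_s[ab]-\mathbb E_sa\,\mathbb E_sb$, without complex conjugation.

**Lemma 12.** *Let $U$ be a form supported in $(s,t]$ and $W$ a form supported after $t$. If $[U]_k\le1/2$ and $[W]_k\le1/12$, then $|\mathrm{Cov}_s(e^U,e^W)|\le CT_k$.*

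*Proof.* For $0\le j\le k$, let $U^{(j)}$ be the restriction of $U$ to indices at most $t-2^j$. Let $W^{(j)}$ be the restriction of $W$ to indices above $t+2^j$. Set
$$a_j=e^U-e^{U^{(j)}},\qquad b_j=e^W-e^{W^{(j)}},\qquad a_{k+1}=e^U,\qquad b_{k+1}=e^W .$$
Telescoping gives
$$\mathrm{Cov}_s(e^U,e^W)=\mathrm{Cov}_s(a_0,b_0)+\sum_{j=0}^k\big\{\mathrm{Cov}_s(a_{j+1}-a_j,b_{j+1})+\mathrm{Cov}_s(a_j,b_{j+1}-b_j)\big\}.$$

By (12) and (13), both $\mathbb E_s|a_j|$ and $\mathbb E_t|b_j|$ are at most $C2^{(j-k)/2}$. Moreover,
$$|(\mathbb E_{t-2^j}-\mathbb E)b_{j+1}|\le C2^{(j-k)/2}D_j,\qquad|(\mathbb E_t-\mathbb E)(b_{j+1}-b_j)|\le C2^{(j-k)/2}D_j .$$
For $j<k$, these follow from (12) and (14) with $\rho=2^{(k-j-1)/2}$. For $j=k$, they follow from the definition of $D_k$. The first bound is needed only when $t-2^j>s$, since otherwise $a_{j+1}-a_j$ is constant.

If $a$ is a function of $\Xi_{\le t'}$ and $t'\ge s$, then
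$$|\mathrm{Cov}_s(a,b)|\le2\,\mathbb E_s|a|\cdot\|(\mathbb E_{t'}-\mathbb E)b\|_\infty .$$
Use $t'=t-2^j$ for $a_{j+1}-a_j$, and $t'=t$ for $a_j$. The initial term is then at most $C2^{-k}$, and the $j$-th summand is at most $C2^{j-k}D_j$. ∎

### C.3 A Self-Bounding Argument

**Lemma 13.** *For all $k$, $D_k\le T_k\le C\bar g_k$.*

*Proof.* We first show that
$$|(\mathbb E_s-\mathbb E)e^Z|\le CT_k\quad\text{if $Z$ is supported in $[s+2^k,\infty)$ and $[Z]_k\le\tfrac12$}.\tag{15}$$
For $k<8$, this follows from (13). For $k\ge8$, consider the measure
$$\tilde m(I)=C_0\sum_J|c_J|\frac{m(J\cap I)}{\sqrt{m(J)\vee2^k}}.$$
Its total mass is at most $1/2$, and its atoms are at most $2^{-k-1}$. We can therefore split $\mathbb N$ into at most 257 consecutive intervals of $\tilde m$-mass at most $2^{-8}$. For each such interval $I$, Cauchy–Schwarz gives
$$[Z^I]_{k-8}\le\sqrt{[Z]_k\,\tilde m(I)}+2^{-4}[Z]_k\le\tfrac1{12}.$$

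Let $Z_i$ be the restriction of $Z$ to the $i$-th interval, and $Z_{\le i}$ its restriction to the union of the first $i$ intervals. Lemma 12 at level $k-8$ gives, for both $\mathbb E_*=\mathbb E_s$ and $\mathbb E_*=\mathbb E$,
$$\mathbb E_*e^{Z_{\le i}}=\mathbb E_*e^{Z_{\le i-1}}\,\mathbb E_*e^{Z_i}+O(T_{k-8}).$$
All these expectations have modulus at most 2, and $|(\mathbb E_s-\mathbb E)e^{Z_i}|\le D_{k-8}\le T_{k-8}$. Induction over the at most 257 intervals, together with $T_{k-8}\le2^8T_k$, proves (15).

Now let $Z$ be as in the definition of $D_k$. Splitting its coefficients into real and imaginary parts, write $Z=Z'+\mathrm iZ''$. The entire function
$$F(\zeta)=(\mathbb E_s-\mathbb E)e^{\zeta Z'+\mathrm iZ''}$$
satisfies $|F|\le CT_k$ on $|\zeta|\le2$ by (15). On the imaginary axis, it satisfies $|F|\le2g_k$ by (8).

Let $\alpha\in(0,1)$ be the harmonic measure, seen from $\zeta=1$, of the diameter of the half-disc $\{|\zeta|<2,\ \mathrm{Re}\,\zeta>0\}$. Subharmonicity of $\ln|F|$ bounds $|F(1)|$, and Young's inequality then gives
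$$D_k\le(2g_k)^\alpha(CT_k)^{1-\alpha}\le Cg_k+T_k/14 .$$
The number $B=\sup_kD_k/\bar g_k$ is finite, because $D_k\le4$ and $D_k=0$ for $2^k>n$. By (9), $T_k\le(1+7B)\bar g_k$. Hence $B\le C+B/2$, which proves the lemma. ∎

### C.4 Proof of Proposition 6

Take $c_0=1/(12C_0)$. For $|z|\le r_k$, the forms $zX_I$ and $zX_J$ have size at most $1/12$ at level $k$. In case (i), $[zX_{I\cup J}]_0\le1/8$ as well.

By (13), the corresponding conditional and unconditional moment generating functions lie within $1/4$ of 1. Products of two of them lie within $9/16$ of 1. On that disc, the principal logarithm is analytic and Lipschitz.

The first bound in (i) now follows from Lemmas 12 and 13. The first bound in (ii) follows from $D_{(k-1)\vee0}\le C\bar g_k$. The remaining bounds are Cauchy's estimates for the second and first derivatives at $z=0$. ∎

## D Proofs of the Lower Bounds

By Example 1, it suffices to construct sequences of marginally uniform signs $X_i$.

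### D.1 Theorem 1(b)

**Construction.** Let $a_r=G(2^{2^{r+1}})$ for $r\ge0$. For a small universal $c_2>0$, set
$$\epsilon_j=c_22^{-r/2}(a_r-a_{r+1})\qquad(2^r\le j<2^{r+1}),$$
and put $\epsilon_0=0$. Then, for all $k\ge0$,
$$\Big(\sum_{j\ge k}\epsilon_j^2\Big)^{1/2}\le c_2G(2^{k+1}),\qquad\sum_j\epsilon_j\ge c\sum_r2^{r/2}a_r=\infty.\tag{16}$$
The second statement follows by summation by parts and Cauchy condensation.

Call $((l-1)2^j,l2^j]$ a *left interval* of level $j$ if $l$ is odd. Its *sibling* is the next interval of the same length. If $i$ lies in the sibling of a left interval $I$ of level $j$, put $\sigma_j(i)=\operatorname{sgn}X_I$, where $\operatorname{sgn}0=0$. Otherwise put $\sigma_j(i)=0$.

With $U_i$ independent and uniform on $[0,1]$, define recursively
$$d_i=\sum_j\epsilon_j2^{-j/2}\sigma_j(i),\qquad X_i=2\cdot\mathbf 1\{U_i\le(1+d_i)/2\}-1 .$$
For small $c_2$ we have $|d_i|\le1/2$. The law is invariant under a global sign change, so every $X_i$ is uniform.

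**Mixing.** Let $2^k\le h<2^{k+1}$. Given $s$, choose a multiple $t$ of $2^k$ with $s\le t<s+h$. Compare two histories up to time $t$, followed by a common continuation.

The value $\sigma_j(t+i)$ can differ between them only if a dyadic interval of length $2^{j+1}$ contains both $t$ and $t+i$. This requires $j\ge k$ and $i<2^{j+1}$. The two drifts therefore satisfy
$$\sum_{i\ge1}(d_{t+i}-d'_{t+i})^2\le8\sum_{j,j'\ge k}\epsilon_j\epsilon_{j'}2^{-|j-j'|/2}\le C\sum_{j\ge k}\epsilon_j^2 .$$

The Kullback–Leibler divergence between signs with means $d,d'\in[-\frac12,\frac12]$ is at most $\frac43(d-d')^2$. By the chain rule, Pinsker's inequality and (16), the two laws of the future are within $Cc_2G(h)$ in total variation. Averaging over histories, we get $g(h)\le G(h)/16$ for small $c_2$.

**Variance.** Every $X_i$ and every $\operatorname{sgn}X_I$ is a centered, nonincreasing function of $(U_1,U_2,\dots)$. By Harris's inequality, such functions of independent variables are nonnegatively correlated. Hence $\|X_J\|_2^2\ge|J|$, and $\|X_I\|_2\le\|X_J\|_2$ for $I\subset J$.

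Lemma 11 now gives $\|X_J\|_4\le C\|X_J\|_2$. By the Paley–Zygmund inequality,
$$\mathbb P(|X_J|\ge\|X_J\|_2/2)\ge c,\qquad\mathbb E|X_J|\ge c\sqrt{|J|}.\tag{17}$$

Let $n=2^l$, $Y=X_{[1,n]}$ and $W=\sum_{i\le n}d_i$. Then
$$W=\sum_{j<l}\epsilon_j2^{j/2}\sum_I\operatorname{sgn}X_I,$$
where the inner sum runs over the $n2^{-j-1}$ left intervals of level $j$ in $[1,n]$. Nonnegative correlation and (17) give $\mathbb E[Y\operatorname{sgn}X_I]\ge\mathbb E|X_I|\ge c2^{j/2}$.

Since $Y-W$ is a sum of martingale differences of variance at most 1, we also have $\|Y-W\|_2\le\sqrt n\le\|Y\|_2$. Therefore
$$2\|Y\|_2^2\ge\mathbb E[YW]\ge cn\sum_{j<l}\epsilon_j .$$
By (16), $v_n\to\infty$ along powers of 2. Since $\mathbb V[X_{[1,n]}]$ increases with $n$, this holds along all $n$. Together with (17), it proves the claim. ∎

### D.2 Theorem 2(c)

**Construction.** Set $\epsilon_j=(G(3^j)-G(3^{j+1}))/8$ for $j\ge1$. Write $Y$ for the sum of the coordinates of a sign vector. Let $P_0$ be uniform on $\{\pm1\}$. Define $P_j$ on $\{\pm1\}^{3^j}$ by the density
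$$1+\epsilon_j\chi(x^{(1)})\chi(x^{(2)})\chi(x^{(3)}),\qquad\chi=\mathbf 1\{Y>0\}-P_{j-1}(Y>0),$$
with respect to $P_{j-1}^{\otimes3}$.

Since $\chi$ is centered, any two of the three parts are independent with law $P_{j-1}$. These laws therefore define an infinite sequence of pairwise independent uniform signs. In particular, $v_n=1$.

**Mixing.** Let $3^k\le h<3^{k+1}$. Given $s$, choose a multiple $t$ of $3^k$ in $[s,s+h)$.

The density of $P_l$ with respect to the uniform law is a product of factors indexed by triadic intervals. A factor involves both sides of $t$ only if its level exceeds $k$, and there is at most one such factor per level. The product of these factors lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$, where
$$\varepsilon=\sum_{j>k}\epsilon_j=G(3^{k+1})/8 .$$
Hence the laws of the future given any two histories up to $t$ have likelihood ratio at least $e^{-8\varepsilon}$. It follows that $g(h)\le8\varepsilon\le G(h)$.

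**Moment generating function.** The normalized fourth moments $q_j=9^{-j}\mathbb E_{P_j}Y^4$ satisfy $q_0=1$ and $q_j\le(1+\epsilon_j)(q_{j-1}/3+2)$. Thus $q_j\le4$.

Under $P_{j-1}$, with $\ell=3^{j-1}$, Hölder's inequality gives $\mathbb EY^+=\mathbb EY^-\ge\sqrt\ell/4$. Cauchy–Schwarz then gives $\mathbb P(Y<0)\ge1/16$. For $t\ge0$, the variable $\chi(e^{tY}-1)$ is nonnegative, so
$$\mathbb E[\chi e^{tY}]=\mathbb E[\chi(e^{tY}-1)]\ge\mathbb P(Y<0)\,t\,\mathbb EY^+\ge t\sqrt\ell/64 .$$

Let $M_j(t)=\mathbb E_{P_j}e^{tY}$ and $\Lambda_j=3^{-j}\ln M_j$. By construction,
$$M_j(t)=M_{j-1}(t)^3+\epsilon_j\big(\mathbb E_{P_{j-1}}[\chi e^{tY}]\big)^3 .$$
Hence $\Lambda_j(t)$ is nondecreasing in $j$ for $t\ge0$. If $3^jt^2\le1$ and $\Lambda_{j-1}(t)\le t^2$, then $M_{j-1}(t)^3\le e$. In that case,
$$\Lambda_j(t)-\Lambda_{j-1}(t)\ge c_1\epsilon_j3^{j/2}t^3$$
for a universal $c_1\in(0,1]$.

Put $\mathcal H_m=\sum_{j\le m}\epsilon_j3^{j/2}$. Since $\Lambda_0(t)=\ln\cosh t\ge t^2/2-t^4/12$, we conclude that
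$$\Lambda_m(t)\ge\frac{t^2}2-\frac{t^4}{12}+c_1\mathcal H_mt^3\qquad(0\le t\le3^{-m/2}).\tag{18}$$
If some $\Lambda_{j-1}(t)$ with $j\le m$ exceeds $t^2$, then (18) holds directly, because $t\mathcal H_m\le1/8$.

Summation by parts gives $\lim_m\mathcal H_m\ge c\sum_{j\ge1}3^{j/2}G(3^j)=\infty$.

**Tail probability.** Fix a small $u>0$ and put $\lambda=\sqrt{2u}$. Let $m$ be the largest integer with $3\lambda\le3^{-m/2}$. Set
$$y=\lambda+c_1\mathcal H_m\lambda^2/32\le1.1\lambda .$$
We claim that the concave function $f(t)=ty-\Lambda_m(t)$ has supremum $f^*<u$. For small $u$, (18) gives the following bounds.

- On $[0,\lambda/2]$, we have $f\le0.425\lambda^2+7\lambda^4<u$.
- On $[\lambda/2,3\lambda]$, we have $f\le y^2/2+7\lambda^4-c_1\mathcal H_m\lambda^3/8\le u+7\lambda^4-c_1\mathcal H_m\lambda^3/16<u$.
- We have $f(3\lambda)<0=f(0)$, so $f<0$ beyond $3\lambda$ by concavity.

Also $f\le0$ on $t\le0$, since $\Lambda_m\ge0$. This proves the claim.

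Choose $m'\ge m$ with $f^*+3^{-m'}<u$. For $n=3^l$ with $l\ge m'$, the density of $P_l$ with respect to independent copies of $P_{m'}$ is at least
$$\prod_{m'<j\le l}(1-\epsilon_j)^{n/3^j}\ge e^{-n3^{-m'}}.$$
For those independent copies, Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 2.2.19) gives
$$\lim_n\frac1n\ln\mathbb P(Y\ge ny)=-\sup_{t\ge0}\{ty-\Lambda_{m'}(t)\}\ge-f^* .$$
Consequently, $P_l(Y/n\ge y)>4e^{-nu}$ for all large $l$.

This is the claim, with $H(u)=c_1\mathcal H_m/16$. If $G(h)=h^{-a}$, then $\epsilon_j\asymp3^{-aj}$ and $3^m\asymp1/u$, so that $H(u)\asymp H_a(u)$. ∎
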